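# Regression with Stochastically Bounded Symmetric Noises on Duplicated Designs: A Dimension-Free Reduction to Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with i.i.d. noises of unknown symmetric distribution, where it is only known that $\mathrm{Prob}(|\text{noise}|>\delta)\le\alpha$. The model matrix is arbitrary, and each of its rows is measured twice. The benchmark is least squares with noise level $\delta$, after a small random fraction of the rows has been deleted. For small $\alpha$, we construct one estimate that, outside an event of small probability, matches this benchmark in every direction up to a constant. No constant depends on the matrix or its size, and no moment, leverage or conditioning assumption is made. A lower bound of the same form holds with a smaller deletion rate. Hence random deletion decides which linear functions of the coefficients can be estimated at a given rate for small $\alpha$. Without duplication, we prove the upper bound for known noise distributions under a tail condition, which a finite moment of any order above one guarantees. The estimates are randomized and are not claimed to be computationally efficient.

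*Key words:* Regression, Minimax Estimate, Stochastically Bounded Noises, Missing Data, Replication

## 1 Introduction

Huo and Ni introduced regression with stochastically bounded noises (RSBN), in which all that is known about the noise is that it exceeds $\delta$ in absolute value with probability at most $\alpha$. For a fixed number of coefficients they derived a locally asymptotic minimax M-estimate. Its covariance is a multiple of $(A^TA)^{-1}$, where $A$ is the model matrix.

No such formula can hold for all matrices. In a large network or a sparse two-way layout, some coefficients rest on a few observations, and for some of them all of those observations will be outliers. Other functions of the coefficients may still be estimated very accurately. We ask which functions these are, and how accurate their estimates can be.

If outliers were announced, one could treat them as missing data. We show that the same accuracy can be had without the announcement, up to a constant factor and a polynomial change in the rate of missing rows. We assume that the noises are i.i.d. and symmetric, that $\alpha$ is small, and that every row is measured twice. The result holds for every matrix and sample size, and for each linear function separately, however badly the others are determined.

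Duplication does not expose the outliers, since both readings may contain the same gross error. Its role is to square the noise density. Our main tool needs no duplication, but it needs a known noise distribution with a small sum of square roots of tail probabilities. Squaring makes that sum small. It also lets us estimate the distribution well enough to treat it as known.

Section 2 states the results. Section 3 proves the one for known noises, and Section 4 the one for unknown noises. Section 5 gives the lower bound and Section 6 an example. Earlier work and open questions are discussed in Section 7, and Section 8 concludes.

## 2 Formulation and Main Theoretical Results

Let $A=[a_1,\dots,a_n]^T\in\mathbf R^{n\times m}$ be any matrix. The regression model is
$$y=Ax+\varepsilon. \tag{2.1}$$
In the *duplicated* model we also observe $y'=Ax+\varepsilon'$.

**Condition 2.1 (stochastically bounded symmetric noises)** *The $2n$ noises $\varepsilon_i,\varepsilon_i'$ are i.i.d. Their distribution $F$ is symmetric about $0$ and satisfies $F\{t:|t|>\delta\}\le\alpha$.*

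Let $\mathcal F(\alpha,\delta)$ be the class of these distributions. They may have atoms and arbitrarily heavy tails.

For $c\in\mathbf R^m$ and a set $L$ of rows, define
$$\sigma(c,L)=\min\{\|u\|_2:\ A^Tu=c,\ u_i=0\text{ for }i\in L\}, \tag{2.2}$$
with $\min\emptyset=\infty$. This is the standard deviation of the least square estimate of $c^Tx$ when the rows in $L$ are missing and the other noises have variance one. It increases with $L$. Let $L_p$ be the random set that contains each row independently with probability $p$.

**Definition 2.2** *A random vector $\xi\in\mathbf R^m$ is $(p,s)$-dominated if it can be coupled with $L_p$ so that*
$$E[(c^T\xi)^2\mid L_p]\le s^2\sigma^2(c,L_p)\quad\text{for all }c\in\mathbf R^m. \tag{2.3}$$

By monotonicity, it suffices to verify (2.3) for a random set that can be coupled to lie inside $L_p$. For $t,h>0$, Chebyshev's inequality gives
$$\mathrm{Prob}(|c^T\xi|>tsh)\le t^{-2}+\mathrm{Prob}(\sigma(c,L_p)>h). \tag{2.4}$$

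Our main result is the following.

**Theorem 2.3** *There are absolute constants $c_1,C_1>0$ with the following property. Let $0<p,\eta<1$ and $\alpha\le c_1\eta^2p^4$. For every matrix $A$, the duplicated model has a randomized estimate $\hat x$, whose construction uses only $A,\delta,p,\eta$, such that for every $x$ and every $F\in\mathcal F(\alpha,\delta)$ the error $\hat x-x$ coincides, with probability at least $1-\eta$, with a*
$$\bigl(p,\ C_1\delta/(\eta p^3)\bigr)\text{-dominated vector.}$$

The dependence on the matrix through $\sigma(c,L_p)$ cannot be avoided.

**Theorem 2.4** *Let $0<\alpha<1$ and $s_\alpha=\delta/\sqrt{2\log(4/\alpha)}$. In the duplicated model, for every $A$, $c$, $h>0$ and every estimate $\hat\theta$,*
$$\sup_{x,\ F\in\mathcal F(\alpha,\delta)}\mathrm{Prob}\bigl(|\hat\theta-c^Tx|>s_\alpha h/3\bigr)\ge0.6\,\mathrm{Prob}\bigl(\sigma(c,L_{\alpha^2/4})\ge h\bigr).$$

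The two theorems and (2.4) immediately give a characterization.

**Corollary 2.5** *For any matrices $A_n$, vectors $c_n$ and numbers $h_n>0$, the following are equivalent in the duplicated model.*

1. *For every $\eta>0$ there are $\alpha>0$, $C<\infty$ and estimates $\hat\theta_n$ such that $\mathrm{Prob}(|\hat\theta_n-c_n^Tx|>C\delta h_n)\le\eta$ for all $n$, all $x$ and all $F\in\mathcal F(\alpha,\delta)$.*
2. *For every $\eta>0$ there are $p>0$ and $C<\infty$ such that $\mathrm{Prob}(\sigma(c_n,L_p)>Ch_n)\le\eta$ for all $n$.*

Theorem 2.3 rests on a result about the model without duplication. For a distribution $\nu$ and a scale $\Delta>0$, put
$$\tau_\Delta(\nu)=\sum_{k\ge1}\sqrt{\nu\{t:\ k\Delta<|t|\le(k+1)\Delta\}}. \tag{2.5}$$

**Theorem 2.6** *There is an absolute constant $C_0$ with the following property. In model (2.1), let the noises be independent with known distributions $\nu_i$, not necessarily equal or symmetric. Suppose that $0<p<1$ and $\tau_\Delta(\nu_i)\le p/C_0$ for all $i$. Then for every $A$ there is a randomized estimate whose error is $(p,C_0\Delta)$-dominated for every $x$.*

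Suppose, for instance, that $E|\varepsilon_i|^q\le1$ for some $q>1$. The Cauchy–Schwarz inequality with weights $k^q$ gives $\tau_\Delta(\nu_i)^2\le\Delta^{-q}q/(q-1)$. So the theorem applies with a $\Delta$ that depends only on $p$ and $q$. For known noises, the finite variance in the Gauss–Markov bound can thus be replaced by any moment above the first, on every design. The price is a constant factor and a small random fraction of the rows.

Below, $C$ denotes absolute constants, and $\hat f(z)=\int e^{-\mathrm izt}f(t)\,dt$ is the Fourier transform of a function or measure $f$.

## 3 Regression Achieving the Missing-Data Bound

The proof of Theorem 2.6 has five parts.

- A kernel (Section 3.1): we fix a band-limited density with polynomial tails.
- Enlarging the noise (Section 3.2): by adding independent noise, we can reach a density proportional to $g(t)g(t+v)$, for any $v$.
- The estimate (Section 3.3): its error distribution is found exactly.
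- Deleted rows (Section 3.4): this distribution is a mixture over a random set of rows that lies inside $L_p$.
- Variance (Section 3.5): each member of the mixture obeys the least square bound.

We may assume that $A$ has full column rank. Otherwise we estimate the projection of $x$ on the row space of $A$, which contains every $c$ with $\sigma(c,L)<\infty$.

### 3.1 A Band-Limited Kernel

Let $\varphi$ be the probability density proportional to
$$\Bigl(\frac{\sin(t-\pi/4)}{t-\pi/4}\Bigr)^4+\Bigl(\frac{\sin(t+\pi/4)}{t+\pi/4}\Bigr)^4 .$$
It is even and positive. Since $\sin^4+\cos^4\ge1/2$, it lies between two constant multiples of $(1+|t|)^{-4}$. Its transform $\hat\varphi$ is real, twice continuously differentiable, and supported in $[-4,4]$. For an absolute constant $H\ge1$,
$$\varphi(t+s)\le H(1+|s|)^4\varphi(t)\quad\text{for all }s,t. \tag{3.6}$$
The convolution of $\varphi$ with any finite positive measure also satisfies (3.6).

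### 3.2 Enlarging the Noise

We rescale the data so that $\Delta=\gamma$, where $\gamma\le1$ is an absolute constant chosen below. We take $C_0\ge400H$. Fix one noise distribution $\nu$.

For $j\ge1$ let $I_j=(j\gamma,(j+1)\gamma]$ and $I_{-j}=-I_j$, and put $q_j=\nu(I_j)$ for $j\ne0$. Let $\lambda$ be the measure with mass $64H\sqrt{q_j}$ at each point $j\gamma$, $j\neq0$. Its total mass is at most
$$64\sqrt2\,H\,\tau_\gamma(\nu)\le b:=p/4 .$$
With $\delta_0$ the unit mass at zero, define
$$\mu=\delta_0+\lambda+\lambda*\lambda+\cdots,\qquad g=\varphi*\mu,\qquad G_v(t)=g(t)g(t+v),\qquad K(v)=\int G_v(t)\,dt .$$
The function $g$ is positive, bounded and integrable, and $\lambda*g=g-\varphi\le g$. The transform of $G_v$ is supported in $[-8,8]$.

Let $\nu_{\rm out}$ be the restriction of $\nu$ to $\{|t|>\gamma\}$. For $s\in I_j$, (3.6) gives $g(t-s)\le16H\,g(t-j\gamma)$. Therefore
$$\begin{aligned}(\nu_{\rm out}*G_v)(t)&\le(16H)^2\sum_jq_j\,g(t-j\gamma)\,g(t+v-j\gamma)\\&\le\tfrac1{16}(\lambda*g)(t)\,(\lambda*g)(t+v)\le\tfrac1{16}G_v(t).\end{aligned} \tag{3.7}$$
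The square roots in (2.5) are needed for the second inequality.

Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-8,8]$. Define a function $\beta_1$ and a signed measure $\beta$ by
$$\beta_1(t)=\int_{|s|\le\gamma}[\chi(t)-\chi(t-s)]\,\nu(ds),\qquad \beta=\beta_1(t)\,dt+\nu_{\rm out}(\mathbf R)\,\delta_0-\nu_{\rm out}.$$
If $\psi$ is integrable and $\hat\psi$ is supported in $[-8,8]$, then $\chi*\psi=\psi$, so
$$\beta*\psi=\psi-\nu*\psi. \tag{3.8}$$

The mean value theorem gives $|\beta_1(t)|\le C\gamma(1+|t|)^{-10}$. By (3.6), $G_v(t-s)\le H^2(1+|s|)^8G_v(t)$. We can therefore fix $\gamma$ so that $|\beta_1|*G_v\le G_v/4$ for all $v$. Also $\nu_{\rm out}(\mathbf R)\le\tau_\gamma(\nu)^2\le1/16$. Together with (3.7), these bounds give
$$|\beta|*G_v\le\tfrac12G_v .$$

By induction, $|\beta^{*l}*G_v|\le2^{-l}G_v$. Hence the series
$$M_v=\sum_{l\ge0}\beta^{*l}*G_v$$
converges pointwise and in $L^1$, and $M_v\ge G_v-\sum_{l\ge1}2^{-l}G_v=0$. Its transform is supported in $[-8,8]$, so (3.8) gives $\nu*M_v=M_v-\beta*M_v=G_v$. Integrating shows that $\int M_v=K(v)$. We have proved the following.

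**Lemma 3.1** *For every $v$, the function $M_v/K(v)$ is a probability density. If $\zeta$ has this density and is independent of $\varepsilon\sim\nu$, then $\varepsilon+\zeta$ has density $g(t)g(t+v)/K(v)$.*

### 3.3 The Estimate and Its Error Distribution

Write $g_i,K_i,M_{i,v}$ for the functions built from $\nu_i$.

**Algorithm for Known Noises.**

1. **Draw** $\xi\in\mathbf R^m$, independently of the data, with density proportional to $\prod_iK_i(a_i^T\xi)$.
2. **Draw** $\zeta_1,\dots,\zeta_n$ independently, where $\zeta_i$ has density $M_{i,v_i}/K_i(v_i)$ and $v_i=a_i^T\xi$.
3. **Draw** $\hat x$ with density proportional to $\prod_ig_i(y_i+\zeta_i-a_i^T\hat x)$.

Both products are integrable, because their factors are bounded and integrable and $A$ has $m$ linearly independent rows.

Put $e=\varepsilon+\zeta$. By Lemma 3.1, the factors $K_i$ cancel, and the joint density of $(\xi,e)$ is proportional to
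$$\prod_ig_i(e_i)\,g_i(e_i+a_i^T\xi).$$
Given $e$, the density of $\xi$ is thus proportional to $\prod_ig_i(e_i+a_i^T\xi)$.

Now $y_i+\zeta_i-a_i^T\hat x=e_i+a_i^T(x-\hat x)$. So, given $e$, step 3 draws $x-\hat x$ from this same density. Averaging over $e$ gives the next lemma.

**Lemma 3.2** *For every $x$, the vector $x-\hat x$ has the same distribution as $\xi$. Its density is proportional to $\prod_iK_i(a_i^T\xi)$.*

### 3.4 The Deleted Rows

We split $K_i$ into two parts:
$$K^0=(1+b)^{-2}\varphi*\varphi,\qquad K_i^1=K_i-K^0 .$$
Since $g_i\ge\varphi$, we have $K_i^1\ge0$. Moreover,
$$\hat K_i=|\hat g_i|^2=\hat\varphi^2/|1-\hat\lambda_i|^2,\qquad|\hat\lambda_i|\le b .$$
Hence $\hat K^0$ lies between $(1-b)^2(1+b)^{-2}\hat K_i$ and $\hat K_i$. It follows that
$$0\le\hat K_i^1\le4b\,\hat K_i=p\,\hat K_i. \tag{3.9}$$

Define a random set $L$ by giving $(\xi,L)$ the joint density proportional to
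$$\prod_{i\notin L}K^0(a_i^T\xi)\prod_{i\in L}K_i^1(a_i^T\xi). \tag{3.10}$$
Summing over $L$ returns the density in Lemma 3.2.

Let $N=\{z\in\mathbf R^n:A^Tz=0\}$. Suppose that $k_1,\dots,k_n$ are continuous and integrable, with compactly supported transforms. Then for all $u\in\mathbf R^n$,
$$\int_{\mathbf R^m}e^{-\mathrm iu^TA\xi}\prod_ik_i(a_i^T\xi)\,d\xi=C_A\int_N\prod_i\hat k_i(z_i+u_i)\,dz, \tag{3.11}$$
where $C_A>0$ depends only on $A$. Details are in Appendix A.

Taking $u=0$, the probability of a set $L$ is proportional to
$$\int_N\prod_{i\notin L}\hat K^0(z_i)\prod_{i\in L}\hat K_i^1(z_i)\,dz .$$
All factors are nonnegative, so $L$ can also be generated in two steps. First draw $z\in N$ with density proportional to $\prod_i\hat K_i(z_i)$. Then include each row $i$ independently with probability $\hat K_i^1(z_i)/\hat K_i(z_i)$. By (3.9), these probabilities are at most $p$.

**Lemma 3.3** *The set $L$ can be coupled with $L_p$ so that $L\subseteq L_p$.*

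### 3.5 Variance of the Error

Fix a value of $L$ that has positive probability. Let $A^Tu=c$, with $u_i=0$ for $i\in L$. By (3.10) and (3.11),
$$E[e^{-\mathrm it\,c^T\xi}\mid L]=\frac{Z(t)}{Z(0)},\qquad Z(t)=\int_NR(z)\,D(t,z)^2\,dz,$$
where
$$R(z)=\prod_{i\in L}\hat K_i^1(z_i)\ge0,\qquad D(t,z)=\prod_{i\notin L}\hat\varphi(z_i+tu_i).$$
The function $Z$ is twice continuously differentiable. So the conditional second moment of $c^T\xi$ is finite and equals $-Z''(0)/Z(0)$.

Put $\omega=2[(\hat\varphi')^2-\hat\varphi\hat\varphi'']$. At $t=0$, the product rule gives
$$\partial_t^2(D^2)=4(\partial_tD)^2-\sum_{i\notin L}u_i^2\,\omega(z_i)\prod_{j\notin L,\ j\ne i}\hat\varphi(z_j)^2 .$$
Since $R\ge0$, we may drop the square and obtain
$$-Z''(0)\le\sum_{i\notin L}u_i^2\int_NR(z)\,\omega(z_i)\prod_{j\notin L,\ j\ne i}\hat\varphi(z_j)^2\,dz. \tag{3.12}$$

The function $\omega$ is bounded with compact support, and $\hat\varphi^2\ge1/2$ near zero. So there are points $s_1,\dots,s_J$, with repetitions allowed and $J$ an absolute constant, such that
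$$\omega(z)\le\sum_{k=1}^J\hat\varphi(z+s_k)^2\quad\text{for all }z .$$
Replace $\omega(z_i)$ by $\hat\varphi(z_i+s_k)^2$ in the $i$th integral of (3.12). By (3.11), the resulting integral equals
$$Z(0)\,E[e^{-\mathrm is_ka_i^T\xi}\mid L],$$
which is at most $Z(0)$. Hence $-Z''(0)\le J\|u\|_2^2\,Z(0)$. Minimizing over $u$ gives the following.

**Lemma 3.4** *For every $c$, $E[(c^T\xi)^2\mid L]\le J\sigma^2(c,L)$.*

By Lemmas 3.2–3.4, the error is $(p,\sqrt J\,\Delta/\gamma)$-dominated in the original units. This proves Theorem 2.6 with $C_0=\max(400H,\sqrt J/\gamma)$.

## 4 Unknown Noises: The Use of Duplicates

### 4.1 General Idea

Suppose two readings have noise density $f$ and nearly agree. Their common noise then has a density comparable to $f^2$. This has two consequences.

- The sum (2.5) is controlled by a tail probability of $f$, which Condition 2.1 bounds.
- The Hellinger distance between two such densities is controlled by the $L^2$ distance between the corresponding $f$'s. A band-limited density can be estimated in $L^2$ at the rate $n^{-1/2}$, whatever its tails.

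We now prove Theorem 2.3. The class grows with $\alpha$, so we take $\alpha=c_1\eta^2p^4$, where $c_1\le1/20$ will be chosen small. We rescale the data so that $\delta=\sqrt\alpha$, and write $\mathcal F$ for the class. For $F,\tilde F\in\mathcal F$, put $f=F*\varphi$ and $\tilde f=\tilde F*\varphi$.

### 4.2 Estimating the Noise Distribution

Let $\Phi_F$ be the characteristic function of $F\in\mathcal F$. It is real by symmetry. For $|z|\le4$,
$$1-\Phi_F(z)\le8\delta^2+2\alpha=10\alpha\le1/2. \tag{4.13}$$

Reserve a set $S_0$ of rows, each independently with probability $p/3$, and let $n_0=|S_0|$. Define
$$Q(z)=\frac1{n_0}\sum_{i\in S_0}\cos\bigl(z(y_i-y_i')\bigr),$$
with $Q=1$ if $n_0=0$. Each summand has mean $\Phi_F(z)^2$. Since $(1-\cos)^2\le2(1-\cos)$, its variance is at most $2(1-\Phi_F(z)^2)\le40\alpha$ for $|z|\le4$.

Write $\|\cdot\|_*$ for the norm of $L^2[-4,4]$. The variance bound, or (4.13) when $n_0=0$, gives
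$$E\|Q-\Phi_F^2\|_*^2\le E\,\frac{640\alpha}{n_0+1}\le\frac{C\alpha}{pn}.$$

Fix a sequence in $\mathcal F$ whose squared characteristic functions are dense, for $\|\cdot\|_*$, among those of $\mathcal F$. Let $\tilde F$ be the first member for which $\|Q-\Phi_{\tilde F}^2\|_*$ is within $\sqrt{\alpha/n}$ of the infimum over $\mathcal F$. By (4.13), $\Phi_F+\Phi_{\tilde F}\ge1$ on $[-4,4]$. Therefore
$$\|\Phi_{\tilde F}-\Phi_F\|_*\le\|\Phi_{\tilde F}^2-\Phi_F^2\|_*\le2\|Q-\Phi_F^2\|_*+\sqrt{\alpha/n}.$$
The function $\hat\varphi$ is bounded by one and vanishes outside $[-4,4]$. Plancherel's identity now gives the following.

**Lemma 4.1** *The distribution $\tilde F\in\mathcal F$ depends only on the reserved rows, and $E\|\tilde f-f\|_2^2\le C\alpha/(pn)$.*

### 4.3 The Noise of a Concordant Pair

Add independent variables with density $\varphi$ to $y_i$ and $y_i'$, and call the results $Y_i$ and $Y_i'$. Their noises are independent with density $f$. Call the row *concordant* if $|Y_i-Y_i'|\le r$.

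For $r\ge4$, a row fails to be concordant with probability at most $2\alpha+Cr^{-3}$. We take $r$ to be a large absolute multiple of $p^{-1/3}$, so that this probability is at most $p/3$.

Given concordance, the noise of $Y_i$ has density
$$\nu=\frac{f f_r}{\int f f_r},\qquad\text{where } f_r(t)=\int_{t-r}^{t+r}f(s)\,ds\ \text{ and }\ \int ff_r\ge\tfrac23 .$$
Define $\tilde f_r$ and $\tilde\nu$ in the same way from $\tilde F$. By (3.6),
$$B^{-1}f\le f_r\le Bf,\qquad B=2rH(1+r)^4\le Cp^{-5/3}, \tag{4.14}$$
and the same bounds hold for $\tilde f$.

*Hellinger distance.* On the convex cone $\{(v,w):v>0,\ B^{-1}v\le w\le Bv\}$, both partial derivatives of $\sqrt{vw}$ are at most $\sqrt B/2$. Young's inequality gives $\|f_r-\tilde f_r\|_2\le2r\|f-\tilde f\|_2$. Hence
$$\Bigl\|\sqrt{ff_r}-\sqrt{\tilde f\tilde f_r}\Bigr\|_2\le2r\sqrt B\,\|f-\tilde f\|_2 .$$
Both functions on the left have norm at least $\sqrt{2/3}$. Normalizing them multiplies their distance by at most three.

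*Tail sum.* By (4.14), $\tilde\nu\le\frac32B\tilde f^2$. On an interval $I$ of length one, (3.6) gives $\sup_I\tilde f\le16H\int_I\tilde f$. Therefore
$$\sqrt{\tilde\nu(I)}\le\sqrt{24BH}\int_I\tilde f .$$
For an integer $\Delta\ge2$, cut each set in (2.5) into unit intervals. Subadditivity of the square root gives
$$\tau_\Delta(\tilde\nu)\le\sqrt{24BH}\int_{|t|>\Delta}\tilde f\le Cp^{-5/6}(\alpha+\Delta^{-3}).$$
We take $\Delta=\lceil C_2/p\rceil$, with $C_2$ a large absolute constant, and we take $c_1$ small. The two computations are summarized as follows.

**Lemma 4.2** *For all $F,\tilde F\in\mathcal F$,*
$$\|\sqrt\nu-\sqrt{\tilde\nu}\|_2^2\le Cp^{-7/3}\|f-\tilde f\|_2^2\qquad\text{and}\qquad\tau_\Delta(\tilde\nu)\le p/(3C_0).$$

### 4.4 The Algorithm and Its Analysis

**Algorithm for Duplicated Designs.**

1. **Reserve** the rows $S_0$, and compute $\tilde F$ and $\tilde\nu$ from them.
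2. **Discard** the set $S_1$ of unreserved rows that are not concordant.
3. **Apply** the algorithm of Section 3.3, with parameters $p/3$ and $\Delta$, to the responses $Y_i$, $i\notin S_0\cup S_1$, treating their noise density as $\tilde\nu$.

Condition on $(S_0,S_1,\tilde F)$. The retained noises are then i.i.d. with density $\nu$, and there are $k\le n$ of them. The total variation distance between $\nu^{\otimes k}$ and $\tilde\nu^{\otimes k}$ is at most $\sqrt n\,\|\sqrt\nu-\sqrt{\tilde\nu}\|_2$.

Couple the retained noises optimally with i.i.d. noises from $\tilde\nu$. Let $\xi^*$ be the error of step 3 on these ideal noises, using the same internal randomization. By Lemmas 4.1 and 4.2 and Jensen's inequality,
$$\mathrm{Prob}(\hat x-x\ne\xi^*)\le C\sqrt{\alpha\,p^{-10/3}}\le C\sqrt{c_1}\,\eta\le\eta,$$
once $c_1$ is small enough.

By Lemma 4.2, Theorem 2.6 applies conditionally to the ideal data. It provides a set $S_2$, containing each retained row independently with probability $p/3$, such that
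$$E[(c^T\xi^*)^2\mid S_0,S_1,S_2,\tilde F]\le(C_0\Delta)^2\,\sigma^2(c,S_0\cup S_1\cup S_2).$$
The same bound holds when we condition only on the union $S_0\cup S_1\cup S_2$. The rows enter this union independently, each with probability at most $p$. So $\xi^*$ is $(p,C_0\Delta)$-dominated.

In the original units, the scale is $C_0\Delta\,\delta/\sqrt\alpha\le C_1\delta/(\eta p^3)$. This proves Theorem 2.3.

## 5 The Lower Bound

We prove Theorem 2.4 by revealing the outliers. Consider
$$F=(1-\alpha/2)\,N(0,s_\alpha^2)+(\alpha/2)\,N(0,T^2),\qquad T\ge s_\alpha .$$
The first component gives mass at most $2\exp(-\delta^2/(2s_\alpha^2))=\alpha/2$ to $\{|t|>\delta\}$. Hence $F\in\mathcal F(\alpha,\delta)$.

Give $x$ the prior $N(0,T^2I)$, and tell the statistician which component produced each noise. Let $L$ be the set of rows in which both noises come from the second component. It is distributed as $L_{\alpha^2/4}$. The posterior distribution of $c^Tx$ is normal, with variance at least
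$$c^T\Bigl(T^{-2}I+2T^{-2}\sum_{i\in L}a_ia_i^T+2s_\alpha^{-2}\sum_{i\notin L}a_ia_i^T\Bigr)^{-1}c .$$
As $T\to\infty$, this increases to $s_\alpha^2\sigma^2(c,L)/2$, which may be infinite.

Among intervals of a given length, a normal distribution gives the most mass to the one centered at its mean. The supremum in Theorem 2.4 is at least the Bayes error probability for every $T$. Letting $T\to\infty$, it is at least
$$\mathrm{Prob}\bigl(|N(0,1)|>\sqrt2/3\bigr)\,\mathrm{Prob}(\sigma(c,L)\ge h).$$
The first factor exceeds $0.6$, which proves the theorem.

## 6 An Illustrative Example: Leveling Networks

Let the coefficients be heights at the nodes of a graph, and let each edge measure the difference between its endpoints. If $c^Tx$ is the difference between two given nodes, then $\sigma^2(c,L)$ is their effective resistance after the edges in $L$ are removed. For duplicated measurements under Condition 2.1 with small $\alpha$, our results therefore bound the minimax error from both sides by resistances in bond percolation. This holds on every graph.

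Suppose the two nodes are joined by $k$ disjoint chains of $\ell$ edges. Every row of $A$ has leverage above $1-1/\ell$, and the column span contains vectors with two nonzero entries. Here $\sigma^2(c,L_p)$ is $\ell$ divided by the number of intact chains. If $k(1-p)^\ell\to\infty$, Theorem 2.3 gives, for fixed $p$ and $\eta$, an error of order at most
$$\delta\sqrt{\ell/\bigl(k(1-p)^\ell\bigr)}$$
with probability at least $1-2\eta-o(1)$.

Now let the noise be $\pm T$ with probability $\alpha/2$ each, and zero otherwise. When $\ell\gg\alpha^{-2}$, nearly every chain contains an edge whose two readings share one gross error. This remains true among the chains in which all duplicates agree. Least squares on the concordant rows then has an error proportional to $T$, whereas our bound does not involve $T$.

## 7 Discussion

### 7.1 Earlier Results on Regression

Huo and Ni obtain an explicit asymptotic variance in fixed dimension. Huber (1973) and Mammen (1989) let the dimension grow, under conditions that force the leverages to zero. Donoho and Montanari (2015) find the minimax variance among Huber's estimates for Gaussian matrices of proportional size.

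The closest result is that of d'Orsi, Novikov and Steurer (2021). For independent, symmetric, stochastically bounded noises, they bound the prediction error of Huber's estimate when the column span contains no nearly sparse vector. Chen and d'Orsi (2022) give matrices without this property on which estimation is impossible, and ask what happens for the remaining ones. Corollary 2.5 answers the version of this question with duplicated rows, i.i.d. noises and small $\alpha$, for each linear function.

Our results do not contain those of d'Orsi, Novikov and Steurer. They allow any $\alpha<1$ and unequal distributions, they need no duplicates, and their estimate is computable in polynomial time.

### 7.2 Sources of the Method

For binary linear codes, Hązła, Samorodnitsky and Sberlo (2021) derive the decoding of a whole codeword under random errors from its decoding under random erasures. Abbe and Boix-Adserà (2020) use percolation to limit what can be estimated on a graph, which is the direction of Theorem 2.4.

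Several steps adapt known ideas.

- Lemma 3.2 uses the exchangeability of a planted vector and a posterior sample, as in the identities of Nishimori (1981).
- The product $g(t)g(t+v)$ is a non-Gaussian counterpart of the product of shifted Gaussians studied by Regev and Stephens-Davidowitz (2017).
- The sum (2.5) is the kind of quantity that appears in Bhattacharyya bounds in coding theory.
- The splitting (3.10) is a random-cluster representation in the manner of Fortuin and Kasteleyn (1972), and (3.12) is a spin-wave bound of Mermin–Wagner type.
- Recovering a symmetric noise distribution from differences of replicates is standard in deconvolution; see Delaigle, Hall and Meister (2008).

### 7.3 What Remains Open

We have not proved Theorem 2.3 without duplication. With single measurements, our argument needs both a known noise distribution and a small value of (2.5), which excludes Cauchy noise.

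The deletion rates in the two bounds are of order $\alpha^{1/4}$ (for fixed $\eta$) and $\alpha^2$. We do not know the best exponents. The admissible $\alpha$ depends on $\eta$ because the noise distribution is estimated.

Finally, both algorithms sample from densities that are not log-concave. We give no bound on their running time.

## 8 Conclusion

For i.i.d. symmetric stochastically bounded noises with small $\alpha$, the minimax error on any duplicated design is bounded above and below by least square errors with randomly missing rows. The two deletion rates are polynomially related, and the constants do not depend on the design. The quantity $\sigma(c,L_p)$ can be simulated from the model matrix alone. One can therefore assess which linear functions will survive gross errors before any response is measured.

## A Details for Proving (3.11)

Let $V$ be the column span of $A$, so that $N=V^\perp$, and put $k(v)=\prod_ik_i(v_i)$. The transform $\hat k(z)=\prod_i\hat k_i(z_i)$ is continuous with compact support. For $v\in V$, Fourier inversion in $\mathbf R^n$ gives
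$$k(v)=(2\pi)^{-n}\int_Ve^{\mathrm iw^Tv}\,W(w)\,dw,\qquad W(w)=\int_N\hat k(w+z)\,dz .$$
If $N=\{0\}$, the last integral means evaluation at $z=0$.

The function $W$ is continuous and has compact support in $V$. The restriction of $k$ to $V$ is integrable, since each $k_i$ is bounded and integrable and $A$ has full column rank. Fourier inversion in $V$ therefore gives
$$\int_Ve^{-\mathrm iu^Tv}k(v)\,dv=(2\pi)^{m-n}\int_N\hat k(u+z)\,dz\qquad\text{for }u\in V.$$
Neither side changes when a vector of $N$ is added to $u$, so the identity holds for all $u$. The substitution $v=A\xi$ gives (3.11), with $C_A=(2\pi)^{m-n}\det(A^TA)^{-1/2}$. ∎
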